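\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting straight runs: A short proof of Swift-Link's average restricted isometry guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing can shorten beam training in millimeter wave radios, provided that it tolerates carrier frequency offset. Swift-Link, an algorithm of Myers, Mezghani and Heath, gains this tolerance by sampling one random entry from each of several consecutive anti-diagonals of a matrix. Its main theorem gives a number of samples that suffices for the restricted isometry property to hold on average. The original proof rests on recursions and telescoping estimates for the Fourier averages over the anti-diagonals. This paper gives a proof in which these averages are never computed. We replace the sampling trajectory by one that has the same mean energy and consists of a few straight runs. Each run contributes a geometric series, so it only remains to count the runs. The argument yields the full theorem with a smaller constant, and identifies its logarithmic factor as an expected number of runs.
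\end{abstract}

\begin{IEEEkeywords}
Compressive beam alignment, restricted isometry property, partial Fourier matrices, coupling, random permutations.
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave channel is usually dominated by a few propagation paths. Compressed sensing (CS) can therefore find a good beam from far fewer measurements than there are antennas. Carrier frequency offset (CFO), however, rotates each measurement by an unknown phase that grows with time. In Swift-Link \cite{swift}, Myers, Mezghani and Heath handle this rotation through the order of sampling. Their p-trajectory visits consecutive anti-diagonals of a virtual channel matrix and takes one random sample from each. The CFO then only shifts the spectrum of that matrix.

Samples taken in this way are not uniform over the matrix, so the usual guarantees for random Fourier sampling do not apply directly. The main theorem of \cite{swift}, Theorem~2 there, addresses this difficulty. It states that a sufficiently long p-trajectory has the restricted isometry property (RIP) \cite{candestao} on average. The heart of its proof is a bound on an expected exponential sum, which takes two lemmas. The first writes out the average over each anti-diagonal, derives two recursions for it, and bounds their error terms. The second splits the trajectory at the longest anti-diagonal and telescopes the two halves separately.

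Later work has studied related sampling designs. The FALP framework \cite{falp} adapts the training to low-resolution phase shifters, with guarantees for samples drawn from the whole matrix. Coherence bounds for a fixed number of samples per row were derived in \cite{readout}. These results concern other sampling patterns, and we know of no proof of the Swift-Link theorem besides the original one.

In this paper, we prove the theorem by changing the dependence between the samples, which has no effect on their mean energy. Our contributions are the following.
\begin{itemize}
\item We replace both lemmas of \cite{swift} by one counting argument. A random ranking of the rows produces a trajectory made of straight runs, and the exponential sum over a run is a geometric series. No recursion, error term or telescoping of averages is needed.
\item We obtain the theorem for all the parameters allowed in \cite{swift}, with the additive constant $4$ in its condition lowered to less than $2.39$. Two examples show how close our bound is to the truth for channels with two paths.
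\end{itemize}
The ranking device is borrowed. Choosing from each set its first element in a shared random order is Broder's MinHash \cite{broder,minwise}, a standard method of correlated sampling \cite{bavarian}. Our count of runs is the classical count of records in a random sequence \cite{renyi}. The reduction of the theorem to an exponential sum follows \cite{swift}. What we add is the use of the ranking to bound that sum. The proof is self-contained and invokes no result from these papers.

\textbf{Notation}: Bold capitals are matrices and bold lower-case letters are vectors. We write $\mathcal{I}_N=\{0,1,\ldots,N-1\}$ and $\mathrm{j}=\sqrt{-1}$. The conjugate of $s$ is $\overline{s}$, the Euclidean and Frobenius norms are $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$, and $\mathbb{E}$ is expectation. The distance from a real number $x$ to the nearest multiple of $N$ is $|x|^{+}$. Logarithms are natural, and an empty sum is zero.

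\section{System and channel model}\label{sec:model}
In this section, we recall the part of the model in \cite{swift} that enters the theorem. The training in \cite{swift} lets the receiver observe one chosen entry of a virtual channel matrix $\mathbf{G}\in\mathbb{C}^{N\times N}$ per slot. We take this as our starting point.

\subsection{System model}
For $0\leq n\leq 2N-2$, contour $n$ is the anti-diagonal $\{(r,c)\in\mathcal{I}_N\times\mathcal{I}_N: r+c=n\}$. It consists of one point in each row of the set
\begin{equation}
\mathcal{R}_n=\begin{cases}
\{0,\ldots,n\}, & n\leq N-1,\\
\{n-N+1,\ldots,N-1\}, & n\geq N-1.
\end{cases}
\label{eq:rows}
\end{equation}
As in \cite{swift}, the p-trajectory has odd length $M_p=2h+1$, where $0\leq h\leq N-1$, and is centered on the longest contour. It visits the contours indexed by
\begin{equation*}
\mathcal{T}=\{N-1-h,\ldots,N-1+h\},
\end{equation*}
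whose sizes are $N-h,\ldots,N-1,N,N-1,\ldots,N-h$. On each of them it picks a point $(r[n],c[n])$ uniformly and independently. For a CFO of $\epsilon$, the noiseless measurements and their normalized energy are
\begin{align}
y[n]&=e^{\mathrm{j}\epsilon(n-N+1+h)}\,\mathbf{G}(r[n],c[n]),\quad n\in\mathcal{T},\label{eq:meas}\\
E&=\frac{1}{M_p}\sum_{n\in\mathcal{T}}|y[n]|^2.\label{eq:energy}
\end{align}

\subsection{Channel model}
The virtual channel is a sum of $K>1$ plane waves,
\begin{equation}
\mathbf{G}(r,c)=\sum_{k\in\mathcal{I}_K}s_k\,e^{\mathrm{j}2\pi(rx_k+cy_k)/N},
\label{eq:channel}
\end{equation}
with gains $\mathbf{s}=(s_k)\in\mathbb{C}^K$ and distinct locations $(x_k,y_k)\in[0,N)^2$. The spacing of the locations is
\begin{equation*}
d_{\min}=\min_{k\neq\ell}\,\max\bigl\{|x_k-x_\ell|^{+},\,|y_k-y_\ell|^{+}\bigr\},
\end{equation*}
so that $0<d_{\min}\leq N/2$. The theorem in \cite{swift} is stated for integer locations. The $s_k$ are then the non-zero entries of a $K$-sparse masked beamspace matrix $\mathbf{S}$, and $\Vert\mathbf{s}\Vert=\Vert\mathbf{S}\Vert_F$. We also allow off-grid locations, as they need no extra work.

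The p-trajectory satisfies the RIP of order $K$ with parameter $\delta_K$ \emph{on average} if
\begin{equation}
(1-\delta_K)\Vert\mathbf{s}\Vert^2\leq\mathbb{E}[E]\leq(1+\delta_K)\Vert\mathbf{s}\Vert^2
\label{eq:rip}
\end{equation}
for every channel \eqref{eq:channel} with the given spacing. This is the meaning of the term in \cite[Appendix~A]{swift}. It concerns the mean over trajectories, and does not assert the RIP for an individual realization.

\section{Straightening the trajectory}\label{sec:main}
In this section, we describe the auxiliary trajectory used in our proof. We then state the guarantee and examine its tightness.

\subsection{The ranked trajectory}\label{sec:ranked}
Rank the $N$ rows in a uniformly random order. The \emph{ranked trajectory} picks, on every contour $n\in\mathcal{T}$, the point that lies in the best-ranked row of $\mathcal{R}_n$. A \emph{run} is a maximal block of consecutive slots in which the chosen row stays the same.

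For example, let $N=5$ and $M_p=9$, and let the rows from best to worst be $2,4,0,3,1$. Writing $n$ at the point chosen on contour $n$ gives
\begin{equation*}
\begin{bmatrix}
0&1&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot\\
2&3&4&5&6\\
\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&7&8
\end{bmatrix},
\end{equation*}
a trajectory with three runs. We will see that the expected number of runs is
\begin{equation}
\rho=1+2\sum_{m=N-h+1}^{N}\frac{1}{m}.
\label{eq:rho}
\end{equation}
The ranked trajectory serves only in the proof. The theorem is about Swift-Link's own p-trajectory.

\subsection{Analysis of the p-trajectory}
The second assertion below is \cite[Theorem~2]{swift}, and the first is a sharper form of it.

\begin{theorem}\label{thm:main}
For every CFO $\epsilon$ and every channel \eqref{eq:channel}, the energy acquired by the p-trajectory obeys
\begin{equation}
\bigl|\mathbb{E}[E]-\Vert\mathbf{s}\Vert^2\bigr|\leq\frac{(K-1)\,\rho}{M_p\sin(\pi d_{\min}/N)}\,\Vert\mathbf{s}\Vert^2.
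\label{eq:main}
\end{equation}
In particular, the average RIP \eqref{eq:rip} holds with parameter $\delta_K>0$ whenever
\begin{equation}
M_p\geq\frac{K-1}{\delta_K\sin\frac{\pi d_{\min}}{N}}\left[4+2\log\frac{N}{N+1-(M_p-1)/2}\right].
\label{eq:cond}
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

By \eqref{eq:main}, the bracket in \eqref{eq:cond} may be replaced by the smaller number $\rho$. For $N=32$ and $M_p=31$, the bracket is about $5.15$ while $\rho$ is about $2.24$. We note that the derivation in \cite[Appendix~A]{swift} ends with $(M_p+1)/2$ in place of $(M_p-1)/2$, which is a slightly more demanding condition than the one stated there. Theorem~\ref{thm:main} covers both versions.

\subsection{How tight is the bound?}
Two examples, which are not needed for the proof, show that little is lost by counting runs. In both we take $K=2$, $\mathbf{s}=(1,1)$ and $(x_0,y_0)=(0,0)$, and the spacing is $N/2$. The right side of \eqref{eq:main} is then $2\rho/M_p$.

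First, let $N$ be even and $(x_1,y_1)=(N/2,N/2)$. Then $|y[n]|^2=2+2(-1)^n$. As $M_p$ is odd, the left side of \eqref{eq:main} equals $2/M_p$. For fixed $M_p$ we have $\rho\to1$ as $N\to\infty$, so the bound is attained in the limit.

Second, let $N$ be odd, $M_p=2N-1$ and $(x_1,y_1)=(N/2,0)$, which is off the grid. Then $|y[n]|^2=2+2(-1)^{r[n]}$. By \eqref{eq:rows}, the mean of $(-1)^r$ on a contour of size $m$ is $1/m$ for odd $m$ and zero for even $m$. The left side of \eqref{eq:main} is therefore
\begin{equation*}
\frac{2}{M_p}\Biggl(\frac1N+\sum_{\substack{m<N\\ m\ \mathrm{odd}}}\frac{2}{m}\Biggr)\geq\frac{2}{M_p}\sum_{m=1}^{N}\frac1m=\frac{\rho+1}{M_p}.
\end{equation*}
Here the bound is within a factor of two of the truth. In particular, the logarithm cannot be removed when off-grid locations are allowed.

\section{Conclusions and future work}
We have reproved the average RIP guarantee of Swift-Link by passing to a trajectory made of straight runs. Each factor in the guarantee has a direct meaning. The reciprocal sine bounds the contribution of one run, the logarithm counts the runs, and $K-1$ counts the paths that interfere with a given path.

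The proof depends on the freedom to change the dependence between samples, which is available only for statements about the mean. Guarantees for a single realization require other arguments. It would also be interesting to find a similar proof for binomial sampling on the contours, which performed better in the simulations of \cite{swift}.

\section*{Appendix~A: Proof of Theorem~\ref{thm:main}}
For real $\alpha$ and $\beta$, define
\begin{equation}
B(\alpha,\beta)=\mathbb{E}\Bigl[\,\sum_{n\in\mathcal{T}}e^{\mathrm{j}(\alpha r[n]+\beta c[n])}\Bigr].
\label{eq:B}
\end{equation}

\begin{lemma}\label{lem:runs}
For all real $\alpha$ and $\beta$,
\begin{equation*}
|B(\alpha,\beta)|\cdot\max\bigl\{|\sin(\alpha/2)|,\,|\sin(\beta/2)|\bigr\}\leq\rho.
\end{equation*}
\end{lemma}
\begin{proof}
Every contour is symmetric in $r$ and $c$, so $B(\alpha,\beta)=B(\beta,\alpha)$. It is thus enough to show that $|B(\alpha,\beta)|\leq\rho/|\sin(\beta/2)|$ when $\sin(\beta/2)\neq0$.

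Each row of $\mathcal{R}_n$ is equally likely to be its best-ranked one. Hence the ranked trajectory also picks a uniform point on each contour, and by linearity of expectation we may use it in \eqref{eq:B}.

Along a run, $r[n]$ is constant and $c[n]=n-r[n]$ increases by one per slot. The terms of \eqref{eq:B} in a run of length $L$ form a geometric series with ratio $e^{\mathrm{j}\beta}$, whose sum has modulus
\begin{equation*}
\left|\frac{1-e^{\mathrm{j}\beta L}}{1-e^{\mathrm{j}\beta}}\right|\leq\frac{1}{|\sin(\beta/2)|}.
\end{equation*}

It remains to count the runs. By \eqref{eq:rows}, two consecutive contours meet the same rows, except that the longer one meets one extra row. The chosen row changes exactly when this extra row is the best of the $m$ rows of the longer contour, which has probability $1/m$. Each of the sizes $m=N-h+1,\ldots,N$ arises in this way for two consecutive pairs. The number of runs is one more than the number of changes, so its expectation is $\rho$.
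\end{proof}

Now put $\alpha_{k\ell}=2\pi(x_k-x_\ell)/N$ and $\beta_{k\ell}=2\pi(y_k-y_\ell)/N$. The CFO factor in \eqref{eq:meas} has modulus one, so expanding the squares in \eqref{eq:energy} gives
\begin{equation*}
\mathbb{E}[E]-\Vert\mathbf{s}\Vert^2=\frac{1}{M_p}\sum_{k\neq\ell}s_k\overline{s}_\ell\,B(\alpha_{k\ell},\beta_{k\ell}).
\end{equation*}
Since $|\sin(\pi x/N)|=\sin(\pi|x|^{+}/N)$ increases with $|x|^{+}$, Lemma~\ref{lem:runs} bounds each $|B(\alpha_{k\ell},\beta_{k\ell})|$ in this sum by $\rho/\sin(\pi d_{\min}/N)$. Together with
\begin{equation*}
\sum_{k\neq\ell}|s_k||s_\ell|\leq\sum_{k\neq\ell}\frac{|s_k|^2+|s_\ell|^2}{2}=(K-1)\Vert\mathbf{s}\Vert^2,
\end{equation*}
this proves \eqref{eq:main}.

Finally, the sum in \eqref{eq:rho} is at most $\int_{N-h}^{N}\mathrm{d}t/t$, and $N+1-h\leq2(N-h)$. Therefore
\begin{equation*}
\rho\leq1+2\log\frac{N}{N-h}\leq1+2\log2+2\log\frac{N}{N+1-h}.
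\end{equation*}
As $1+2\log2<2.39<4$ and $h=(M_p-1)/2$, the number $\rho$ is smaller than the bracket in \eqref{eq:cond}. Under \eqref{eq:cond}, the right side of \eqref{eq:main} is thus at most $\delta_K\Vert\mathbf{s}\Vert^2$, which gives \eqref{eq:rip}.\hfill$\square$

\end{document}
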